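# Deriving the efficient influence function of weighted controlled effects via inverse weighting, with application to inference on relative vaccine efficacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Controlled effects of an immune marker are hard to estimate when prior immunity puts some marker levels out of a participant's reach. He and Zhang (2026) addressed this with a smoothed, doubly trimmed relative vaccine efficacy. Their main theorem gives the efficient influence functions of its numerator and denominator, through a formal calculation of several pages. In this article, we give a short and complete proof. Both functionals average a product of two factors of the same type. Written as an inverse-weighted mean, such a factor involves only the marker density, so one differentiation and the product rule give the theorem. The proof uses no remainder expansion and no lower bound on the density. It corrects one misprinted term, and it shows that the efficient influence function exists exactly when the formula has finite variance. We also treat their limit theorem for the cross-fitted estimator, which was stated without proof. Its listed conditions are insufficient, and we prove it with one added stability condition and a corrected variance.

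## 1 Introduction

### 1.1 Immune correlates; positivity; smoothed trimming

The controlled effects approach of Gilbert et al. (2023) evaluates an immune marker through the risk that would result from assigning a vaccine and fixing the marker at a chosen level. Identification requires that level to be attainable in every covariate stratum. This is doubtful in previously exposed populations, where vaccination seldom takes a marker below its baseline value.

Trimming restricts attention to strata in which the level is plausible. Crump et al. (2009) studied it for binary treatments, and Yang and Ding (2018) smoothed the trimming indicator. Branson et al. (2023) added kernel smoothing to cover continuous treatments. He and Zhang (2026), henceforth HZ, trimmed at two vaccine–marker pairs at once, so that two controlled risks refer to one population. Their Theorem 1 gives the efficient influence functions (EIFs) on which their estimator and confidence intervals rest.

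### 1.2 Derivations of the efficient influence function

HZ treat the marker and covariates as discrete and expand the target into a triple sum. They apply the product rule to four factors: two smoothed indicators, a regression, and a covariate mass function. They then substitute a point-mass influence function for each factor and turn the sums back into integrals. For a continuous marker, this device yields a candidate that still has to be verified (Kennedy, 2022, Section 3.4).

The closest earlier result is Theorem 1 of Branson et al. (2023), which has a single trimming factor. Their method is to derive a candidate and then verify a von Mises expansion with a second-order remainder. McClean et al. (2024) and McClean and Díaz (2025) handle products of smooth weights for discrete treatments. Luedtke (2024) gives a general chain rule, which requires the differentiability of each building block as a map into a Hilbert space.

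In this article, we keep the two factors of the estimand intact and write each as an inverse-weighted mean. The regression and the treatment probability then drop out of the expression to be differentiated. A single first derivative both produces the formula and proves it.

The tools are classical. Inverse weighting goes back to Horvitz and Thompson (1952). Differentiating a density inside a moment function along a path, and then conditioning, follows Newey (1994). Verdinelli and Wasserman (2026) also absorb the density into the quotient $\phi(x)/x$ used below, in their analysis of a plug-in estimator of smoothed bounds. Our contribution is the short argument these tools give for HZ's theorem.

Section 2 sets up the estimand and Section 3 states the results. Section 4 gives two examples concerning the hypotheses, and Section 5 discusses scope. All proofs are in the Supplemental Materials.

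## 2 Notation and estimand

### 2.1 Weighted controlled relative vaccine efficacy

An observation is $O=(W,A,S,Y)\sim P$. Here $W=(B,\boldsymbol X)$ collects the baseline marker and covariates, $A$ is the vaccine, $S$ is the post-vaccination marker, and $Y$ is a real outcome. Fix two pairs $(a_0,s_0)$ and $(a_1,s_1)$; the case $a_0=a_1$ is allowed. For $j=0,1$, put

$$
e_j=P(A=a_j\mid W),\qquad r_j(s)=E(Y\mid A=a_j,S=s,W),\qquad k_j(s)=K_{h_j}(s-s_j),
$$

where $K_{h_j}$ is a kernel with fixed bandwidth. Let $\pi_j(s)$ be the density of $S$ given $A=a_j$ and $W$. Dependence on $W$ is suppressed. Integrals run over the support of $S$, and $ds$ may be any $\sigma$-finite measure.

The data do not determine $r_j$ where $\pi_j=0$. There we let it be any prespecified function. Write $m_j(s)=E(|Y|\mid A=a_j,S=s,W)$ where $\pi_j>0$, and $m_j=|r_j|$ elsewhere.

Let $\phi$ be the smoothed trimming indicator. HZ use the probit weight $\phi(x)=\Phi\{(x-t)/\epsilon\}$ with $t,\epsilon>0$ fixed. For $V\in\{1,Y\}$, let $v_j$ be the regression of $V$, so that $v_j=1$ or $v_j=r_j$. Define the function of $W$

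$$
M_j[V]=\int k_j\,\phi(\pi_j)\,v_j\,ds .
$$

With $\ell=1-j$ throughout, the targets are

$$
\tau_j=E\{M_j[Y]\,M_\ell[1]\},\qquad \rho=\tau_1/\tau_0,\qquad \delta=1-\rho. \tag{1}
$$

In HZ's notation, $\tau_1=\tau^{\rm num}$, $\tau_0=\tau^{\rm den}$, and $\delta=\mathrm{STWCRVE}(a_1,a_0,s_1,s_0)$.

**Assumption 1.**

- (a) The weight $\phi$ is continuously differentiable on $[0,\infty)$, and $\phi(x)$ and $x\phi'(x)$ are bounded.
- (b) For $j=0,1$, we have $e_j>0$ almost surely, $\int|k_j|\,ds<\infty$, and $E\int|k_j|m_j\,ds<\infty$.

The probit weight satisfies (a). For that weight, (b) only asks that the conditional laws be defined and that the integrals defining the estimand converge absolutely.

### 2.2 The inverse-weighted form

Put $\omega(x)=\phi(x)/x$ for $x>0$. Since $\phi(\pi_j)=\omega(\pi_j)\pi_j$ wherever $\pi_j>0$,

$$
M_j[V]=E\big[k_j(S)\,V\,\omega\{\pi_j(S)\}\mid A=a_j,W\big]+\phi(0)\int_{\{\pi_j=0\}}k_jv_j\,ds. \tag{2}
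$$

We use two facts about $\omega$. By Assumption 1(a), for some constant $C$,

$$
x\omega'(x)=\phi'(x)-\omega(x),\qquad |\omega(x)|+|x\omega'(x)|\le C/x. \tag{3}
$$

### 2.3 Pathwise differentiability

We take the usual paths of the nonparametric model, $dP_u=(1+ug)\,dP$ with $g$ bounded and $Eg=0$ (van der Vaart, 1998, Section 25.3). After rescaling, $|g|\le1$ and $|u|<1/2$. A functional $\tau$ has EIF $\xi$ at $P$ if $E\xi=0$, $E\xi^2<\infty$, and

$$
\frac{d}{du}\tau(P_u)\Big|_{u=0}=E(\xi g)\quad\text{for every such } g.
$$

Bounded scores are dense among the mean-zero square-integrable functions, so $\xi$ is unique and needs no projection. The uncentered EIF is $\xi+\tau$.

## 3 Estimation and inference

Let $H_j=I(A=a_j)/e_j$, and define

$$
\begin{aligned}
Z_j[V]&=k_j(S)\Big[\omega\{\pi_j(S)\}\{V-v_j(S)\}+\phi'\{\pi_j(S)\}\,v_j(S)\Big],\\
U_j[V]&=H_j\Big\{Z_j[V]-\int k_j\,\phi'(\pi_j)\,\pi_j\,v_j\,ds\Big\}.
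\end{aligned}
$$

Proposition 1 differentiates one factor. A dot denotes $d/du$.

**Proposition 1.** *Let Assumption 1 hold, and fix $j$, $V$ and a path $P_u$. Let $M(u)$ be $M_j[V]$ computed under $P_u$, and let $U=U_j[V]$. Almost surely, $M(u)$ is differentiable in $u$, and*

$$
\dot M(0)=E(Ug\mid W),\qquad E(U\mid W)=0.
$$

*Moreover, $|M(u)|$, $|\dot M(u)|$ and $E(|U|\mid W)$ are at most $CG$. Here $C$ depends only on $\phi$, and $G$ is $\int|k_j|\,ds$ for $V=1$ and $\int|k_j|m_j\,ds$ for $V=Y$.*

The product rule now gives the main theorem of HZ.

**Theorem 1.** *Let Assumption 1 hold. For $j=0,1$, the function*

$$
\theta_j=M_j[Y]\,M_\ell[1]+U_j[Y]\,M_\ell[1]+M_j[Y]\,U_\ell[1] \tag{4}
$$

*is integrable with mean $\tau_j$, and $\frac{d}{du}\tau_j(P_u)|_{u=0}=E(\theta_jg)$ along every path $P_u$. If $E\theta_j^2<\infty$, then $\theta_j$ is the uncentered EIF of $\tau_j$. Otherwise $\tau_j$ has no EIF at $P$.*

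**Remark 1.** To compare with HZ, expand (4):

$$
\begin{aligned}
\theta_j={}&H_\ell\,k_\ell(S)\,\phi'\{\pi_\ell(S)\}\,M_j[Y]\\
&+H_j\,k_j(S)\,\phi'\{\pi_j(S)\}\,r_j(S)\,M_\ell[1]\\
&+H_j\,k_j(S)\,\frac{\phi\{\pi_j(S)\}}{\pi_j(S)}\,\{Y-r_j(S)\}\,M_\ell[1]\\
&-\Big\{H_\ell\,M_j[Y]\int k_\ell\,\phi'(\pi_\ell)\,\pi_\ell\,ds+H_j\,M_\ell[1]\int k_j\,\phi'(\pi_j)\,\pi_j\,r_j\,ds\Big\}\\
&+M_j[Y]\,M_\ell[1].
\end{aligned}
$$

For $j=0$ these are the five terms of their $\theta^{\rm den}$, in order. For $j=1$ they are the terms of their $\theta^{\rm num}$, with one exception. Their third term has $k_0(S)\phi\{\pi_0(S)\}\int k_1\,ds$ in place of $k_1(S)M_0[1]$. This is a misprint: exchanging the labels 0 and 1 in their own denominator formula gives the term above.

For estimation, take $n$ independent observations and split them at random into a fixed number of folds. For each fold, fit $\hat e_j>0$, $\hat\pi_j>0$ and $\hat r_j$ on the other folds, and substitute them into (4) to obtain $\hat\theta_j$. Let $\hat\tau_j$ be the average of the $n$ held-out values of $\hat\theta_j$. Put $\hat\rho=\hat\tau_1/\hat\tau_0$ and $\hat\delta=1-\hat\rho$.

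**Theorem 2.** *Let Assumption 1 and conditions (i)–(iv) of Section S2 hold. Suppose that $\phi$ has a bounded second derivative, $\tau_0\neq0$, and $E\theta_j^2<\infty$ for $j=0,1$. Then*

$$
\sqrt n(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}\Big(\frac{\theta_1-\rho\,\theta_0}{\tau_0}\Big).
$$

*If $\rho>0$, then also*

$$
\sqrt n(\log\hat\rho-\log\rho)\overset{d}{\longrightarrow}N(0,\sigma_{\log}^2),\qquad \sigma^2_{\log}=\operatorname{Var}\Big(\frac{\theta_1}{\tau_1}-\frac{\theta_0}{\tau_0}\Big).
$$

*The plug-in sample variances $\hat\sigma^2$ and $\hat\sigma_{\log}^2$ are consistent. If $\sigma>0$, the Wald interval for $\delta$ has limiting coverage $1-\alpha$. If also $\rho>0$, so does the interval with endpoints $1-\hat\rho\exp(\pm z_{1-\alpha/2}\hat\sigma_{\log}/\sqrt n)$.*

**Remark 2.** Conditions (i)–(iii) are those of HZ, and (iv) is added. Their Theorem 2 prints the first variance as $\operatorname{Var}\{(\theta_1-\delta\theta_0)/\theta_0\}$. There $\delta$ should be $\rho$, and the divisor should be $\tau_0$. Their log-scale variance agrees with ours.

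## 4 Examples

Both examples use the probit weight, for which $\phi(0)>0$. In both, $a_j=j$, and $A$ and $Y$ are fair coins independent of each other and of $(W,S)$. We take $r_j\equiv1/2$.

### 4.1 A law at which no efficient influence function exists

HZ illustrate positivity violations with $W=B\sim N(0,1)$ and $S=B+\mathrm{Gamma}(2,1)$. Take this law with Gaussian kernels. Then $M_0[1]\ge\phi(0)$, and $\pi_1(s)=(s-B)e^{-(s-B)}\le s-B$ for $s>B$. Only the third term in Remark 1 involves the observed $Y$, so

$$
E\theta_1^2\ \ge\ E\operatorname{Var}(\theta_1\mid W,A,S)\ \ge\ \frac{\phi(0)^4}{2}\,E\int_B^\infty\frac{k_1(s)^2}{s-B}\,ds=\infty .
$$

By Theorem 1, $\tau_1$ has no EIF. The finite-variance proviso, implicit in HZ, therefore cannot be removed. Khan and Tamer (2010) study the same phenomenon for untrimmed inverse weighting.

### 4.2 Failure of asymptotic normality under conditions (i)–(iii) alone

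Let $W$ and $S$ be independent and uniform on $[0,1]$, with $k_0=k_1=1$ there. Then $\tau_0=\tau_1=\phi(1)^2/2$. Let the fitted nuisance functions be the true ones, except that on $D_n=\{W<n^{-2/3}\}$,

$$
\hat r_1=0,\qquad \hat\pi_1(s)=n^{-1/4}I(s<1/2)+(2-n^{-1/4})I(s\ge1/2).
$$

The nuisance errors are bounded and vanish off $D_n$. Their $L_2(P)$ norms are thus $O(n^{-1/3})$, uniformly in $s$. On $D_n$ we have $\hat\theta_0=O(1)$ and

$$
\hat\theta_1=2\phi(1)\,AY\,\omega\{\hat\pi_1(S)\}=O(n^{1/4}).
$$

Hence $E(\hat\theta_j-\theta_j)^2=O(n^{-1/6})$, and (i)–(iii) hold.

However, $E(\hat\theta_1\mid W)\ge\phi(0)\phi(1)n^{1/4}/4$ on $D_n$. The bias of $\hat\tau_1$ is therefore at least $cn^{-5/12}$ for some $c>0$ and all large $n$, while that of $\hat\tau_0$ is $O(n^{-2/3})$. Both estimators have variance $O(1/n)$, because the fits are nonrandom. It follows that $\sqrt n(\hat\delta-\delta)\to-\infty$ in probability.

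## 5 Discussion

The simplification comes from differentiating (2) instead of the regression form of the estimand. One calculation serves all four factors $M_j[V]$, and the regression enters only at its end, through conditioning on $S$. No lower bound on $\pi_j$ is needed, because the dominating function is proportional to $1/\pi_j$ and is integrated against $\pi_j$.

Omitting the second factor in the proof shows that $M_j[V]+U_j[V]$, when square integrable, is the uncentered EIF of $E\,M_j[V]$. This is Proposition 1 of HZ, whose statement interchanges the labels "num" and "den". With $A$ constant it is Theorem 1 of Branson et al. (2023).

Our results concern the observed-data functional with fixed smoothing parameters. When $\phi(0)>0$, the last term of (2) still depends on regression values that the data cannot identify. McClean et al. (2024) recommend weights with $\phi(0)=0$ for this reason. Under Assumption 1(a), such weights also make $\omega$ bounded. The EIF then exists whenever $Y$, the kernels and $1/e_j$ are bounded.

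## References

Branson, Z., Kennedy, E. H., Balakrishnan, S., and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 96:187–199.

Gilbert, P. B., Fong, Y., Kenny, A., and Carone, M. (2023). A controlled effects approach to assessing immune correlates of protection. *Biostatistics*, 24:850–865.

He, Q. and Zhang, B. (2026). Dealing with positivity violations in mediation analysis via weighted controlled effects, with application to assessing immune correlates of protection in antigen-experienced participants. arXiv:2604.06407.

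Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

McClean, A. and Díaz, I. (2025). Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774.

McClean, A., Li, Y., Bae, S., McAdams-DeMarco, M. A., Díaz, I., and Wu, W. (2024). Comparing causal parameters with many treatments and positivity violations. arXiv:2410.13522.

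Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62:1349–1382.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verdinelli, I. and Wasserman, L. (2026). Causal inference for continuous treatments without positivity. arXiv:2612.43861.

Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika*, 105:487–493.

# Supplemental Materials

## S1 Proofs

The constant $C$ may change from line to line.

### S1.1 Proof of Proposition 1

Drop $j$ and $[V]$ from the notation. Fix a value of $W$ with $e>0$ and $G<\infty$, and let $Q$ be the law of $(S,Y)$ given this value and $A=a_j$. By Bayes' rule, passing from $P$ to $P_u$ multiplies $Q$ by $L_u$ and $\pi$ by $\bar L_u$, where

$$
L_u=\frac{1+ug}{1+uE_Qg},\qquad \bar L_u=E_Q(L_u\mid S)=\frac{1+uE_Q(g\mid S)}{1+uE_Qg}.
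$$

Both lie in $[1/3,3]$ and have $u$-derivatives bounded by 8. In particular, the set $\{\pi=0\}$ does not change with $u$, so (2) gives

$$
M(u)=E_Q\{kV\,L_u\,\omega(\pi\bar L_u)\}+\text{a term free of }u.
$$

By (3), the integrand and its $u$-derivative are at most $C|kV|/\pi$ in absolute value, and $E_Q(|kV|/\pi)\le G$. We may therefore differentiate under the expectation, and $|\dot M(u)|\le CG$. Since $|M(0)|\le CG$, also $|M(u)|\le CG$.

At $u=0$ we have $L_0=\bar L_0=1$ and $\dot L_0=g-E_Qg$. Hence

$$
\begin{aligned}
\dot M(0)&=E_Q\big\{kV\omega(\pi)\,\dot L_0+kV\pi\omega'(\pi)\,E_Q(\dot L_0\mid S)\big\}\\
&=E_Q\big[k\{V\omega(\pi)+v\,\pi\omega'(\pi)\}\,\dot L_0\big]\\
&=E_Q\{Z\,(g-E_Qg)\}=E_Q\{(Z-E_QZ)\,g\}.
\end{aligned}
$$

The second line follows by conditioning on $S$, since $v=E_Q(V\mid S)$. The third uses the identity in (3).

Finally, $E_Q|Z|\le CG$ by Assumption 1(a), and $E_QZ=\int k\phi'(\pi)\pi v\,ds$. Thus $U=H(Z-E_QZ)$. Because $E(Hf\mid W)=E_Qf$ for every $Q$-integrable $f$, we obtain $E(|U|\mid W)\le CG$, $E(U\mid W)=0$, and $E(Ug\mid W)=\dot M(0)$. ∎

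### S1.2 Proof of Theorem 1

Write $M,U$ for $M_j[Y],U_j[Y]$, and $M_*,U_*$ for $M_\ell[1],U_\ell[1]$. The bound $G$ of Proposition 1 is integrable for the first factor and constant for the second. So $\theta_j$ is integrable, and $E\theta_j=E(MM_*)=\tau_j$. The same bounds allow us to differentiate

$$
\tau_j(P_u)=E\{(1+ug)\,M(u)\,M_*(u)\}
$$

under the expectation. The product rule gives

$$
\frac{d}{du}\tau_j(P_u)\Big|_{u=0}=E\big\{gMM_*+E(Ug\mid W)\,M_*+M\,E(U_*g\mid W)\big\}=E(\theta_jg).
$$

If $E\theta_j^2<\infty$, this says that $\theta_j-\tau_j$ is the EIF.

Conversely, let $\xi$ be an EIF and put $f=\theta_j-\tau_j-\xi$. Then $Ef=0$, and $E(fg)=0$ for every bounded mean-zero $g$, hence for every bounded $g$. Taking $g=\operatorname{sign}f$ gives $f=0$ almost surely, so $E\theta_j^2<\infty$. ∎

### S1.3 Proof of Theorem 2

**Step I (bias).** Fix a fold, and condition on the partition and on the data outside that fold. Define $\Delta=\Delta(W)\ge0$ by

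$$
\Delta^2=\sum_{j=0}^1\Big[(\hat e_j-e_j)^2+\int|k_j|\Big((\hat r_j-r_j)^2+\{1+\omega(\hat\pi_j)^2\}(\hat\pi_j-\pi_j)^2\Big)ds\Big].
$$

By (ii) and (iv), $E\Delta^2=o_p(n^{-1/2})$. We work on the event that it is finite.

Consider any one factor and drop its indices; when $V=1$, set $\hat v=1$. Note that $\phi'$ is bounded by Assumption 1(a). Writing $\pi=\hat\pi+(\pi-\hat\pi)$ and using (iv) shows that $E(|\hat U|\mid W)\le C(1+\Delta)$. Integrating over $(A,S,Y)$ gives

$$
E(\hat U\mid W)=\frac e{\hat e}\int k\big\{\pi\omega(\hat\pi)(v-\hat v)+\phi'(\hat\pi)\,\hat v\,(\pi-\hat\pi)\big\}\,ds=\frac e{\hat e}\,(M-\hat M+R),
$$

where

$$
R=\int k\Big[\hat v\,\big\{\phi(\hat\pi)+\phi'(\hat\pi)(\pi-\hat\pi)-\phi(\pi)\big\}+(v-\hat v)\big\{\pi\omega(\hat\pi)-\phi(\pi)\big\}\Big]ds .
$$

The first brace in $R$ is at most $C(\pi-\hat\pi)^2$ in absolute value, by Taylor's theorem. The second equals $\omega(\hat\pi)(\pi-\hat\pi)+\phi(\hat\pi)-\phi(\pi)$. The Cauchy–Schwarz inequality gives $|R|\le C\Delta^2$ and $|M-\hat M|\le C\Delta$. Also $e/\hat e\le C$ and $|e/\hat e-1|\le C\Delta$. Therefore

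$$
E(\hat U\mid W)=M-\hat M+O(\Delta^2),
$$

with a nonrandom implied constant. Apply this to the two factors of Section S1.2. Since $\hat M$ and $\hat M_*$ are bounded,

$$
\begin{aligned}
E(\hat\theta_j\mid W)&=\hat M\hat M_*+(M-\hat M)\hat M_*+\hat M(M_*-\hat M_*)+O(\Delta^2)\\
&=MM_*-(M-\hat M)(M_*-\hat M_*)+O(\Delta^2)\\
&=MM_*+O(\Delta^2).
\end{aligned}
$$

Hence $E\hat\theta_j-\tau_j=o_p(n^{-1/2})$.

**Step II (linearization).** This is the standard cross-fitting argument (Chernozhukov et al., 2018). For a fold $F$, consider $n^{-1}\sum_{i\in F}(\hat\theta_j-\theta_j)(O_i)$. Its conditional mean is $o_p(n^{-1/2})$ by (i) and Step I. Its conditional variance is at most $\|\hat\theta_j-\theta_j\|^2/n=o_p(n^{-1})$ by (iii). Apply Chebyshev's inequality conditionally and sum over the folds to get

$$
\hat\tau_j=\frac1n\sum_{i=1}^n\theta_j(O_i)+o_p(n^{-1/2}).
$$

Since $E(\theta_1-\rho\theta_0)=0$ and $\hat\tau_0\to\tau_0\ne0$ in probability,

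$$
\delta-\hat\delta=\hat\rho-\rho=\frac{\hat\tau_1-\rho\hat\tau_0}{\hat\tau_0}=\frac1n\sum_{i=1}^n\frac{(\theta_1-\rho\theta_0)(O_i)}{\tau_0}+o_p(n^{-1/2}).
$$

The central limit theorem gives the first limit. The delta method gives the second, because $\sigma^2/\rho^2=\sigma^2_{\log}$.

**Step III (variance estimation).** By (iii) and the conditional Markov inequality on each fold, $n^{-1}\sum_i(\hat\theta_j-\theta_j)^2(O_i)=o_p(1)$. By Cauchy–Schwarz and the law of large numbers, the sample covariance matrix of the held-out pairs $(\hat\theta_1,\hat\theta_0)$ converges in probability to the covariance matrix of $(\theta_1,\theta_0)$. Both plug-in variances are continuous functions of this matrix and of $(\hat\tau_1,\hat\tau_0)$, so they are consistent. The coverage statements follow from Slutsky's theorem. ∎

## S2 Regularity conditions for Theorem 2

Let $\|\cdot\|$ be the $L_2(P)$ norm. For a function $f$ of $(s,W)$, let $\|f\|_j^2=E\int|k_j|f^2\,ds$. HZ state their rates in $L_2(P)$ without specifying how $s$ is treated. We average over $s$ against the kernel, which is weaker than requiring the rates uniformly in $s$. The following conditions are imposed for each fold and for $j=0,1$.

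**(i) Cross-fitting.** The fitted functions depend only on data outside the fold.

**(ii) Rates.** Each of $\|\hat e_j-e_j\|$, $\|\hat\pi_j-\pi_j\|_j$ and $\|\hat r_j-r_j\|_j$ is $o_p(n^{-1/4})$.

**(iii) Consistency.** $\|\hat\theta_j-\theta_j\|=o_p(1)$.

**(iv) Stability.** The functions $m_j$, $|\hat r_j|$ and $1/\hat e_j$ are bounded by a fixed constant, and $\|\omega(\hat\pi_j)(\hat\pi_j-\pi_j)\|_j=o_p(n^{-1/4})$.

The last requirement concerns the relative error of the fitted density, since $\omega(\hat\pi_j)(\hat\pi_j-\pi_j)=\phi(\hat\pi_j)(1-\pi_j/\hat\pi_j)$. It follows from (ii) if $\phi(0)=0$, or if $\hat\pi_j$ is bounded below by a fixed positive constant wherever $k_j\neq0$.
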